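# How Many Sample Splits Recover the Power of the Whole Sample? The Worst-Case Efficiency of Repeated Splitting at Small Significance Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A polygenic test may learn weights on a proportion $t$ of $N$ individuals, test on the rest, and repeat the split $m$ times. The p-values are then merged by the harmonic mean, or by the Cauchy rule after capping them below one. We ask how much of the power lost by splitting the repetition can recover. We take the null distribution as known and let the level $\alpha\to0$, with $\log(1/\alpha)=o(N)$ and $m=\alpha^{-\theta}$.

For statistics that are polynomials of bounded degree in the testing scores, we find the exact worst-case efficiency of the best learner relative to arbitrary unsplit tests. A risk score attains it in any dimension, against all alternatives in a Gaussian case–control model and against weak alternatives in linear and logistic regression with sub-Gaussian genotypes. With the best common $t$, the efficiency is at least $x\in(1/2,1)$ if and only if $\theta\ge\{(1-x)^{-1/2}-x^{-1/2}\}^2$. With even splits it is $1/2$ for every $\theta$. No merging rule that is valid for all exchangeable p-values does better. The optimal learner is explicit, but need not be computationally efficient.

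*Keywords*: Cauchy combination; Harmonic mean; Polygenic risk score; Relative efficiency; Sample splitting.

## 1 Introduction

Sample splitting lets an analyst select and weight genetic variants freely and still obtain a valid test, at the cost of a smaller testing sample. Zhao and Sun (2020) repeated the split and merged the p-values by the Cauchy rule of Liu and Xie (2020). Their main aim was stability. They also argued that learned weights can offset the loss of sample size, and their simulations showed some gain in power from more splits. This suggests a question: how many splits does it take to compete with a test that does not split at all?

For one split, Cox (1975) computed the loss when one of many normal means is nonzero. Dudbridge (2013) studied the power of risk scores under a polygenic model, and Kim et al. (2021) that of classification tests. Gui et al. (2026) chose the splitting proportion adaptively. These analyses concern particular statistics or alternatives.

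For many splits, much is known about validity (Meinshausen et al., 2009; Vovk and Wang, 2020; Gasparin et al., 2025). Ota (2026) studied the size and power of the Cauchy rule for many equicorrelated statistics. Vovk (2020) revisited Cox's example with averaged e-values, and Dunn et al. (2023) analysed a Gaussian split likelihood ratio averaged over infinitely many splits. Guo and Shah (2025) gained power by estimating the joint null law of the split statistics. We know of no result that relates the number of splits to the power attainable over all learners and all competing tests.

We determine this relation at small significance levels, for a known null distribution, a common training proportion, and polynomial statistics of bounded degree. Repetition helps because a few splits place an unusually large share of the signal in the testing sample. The difficulty is that these same splits remove the signal from the training sample, in exactly the direction to be learned. We construct a learner that corrects this bias, and we show that Cox's example is least favourable.

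Section 2 gives the model, the learner and the theorems. Section 3 evaluates the efficiency for several designs, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notations

Let $X_i=(G_i,y_i)$, $i=1,\dots,N$, be independent and identically distributed, with genotypes $G_i\in\mathbb R^J$ and trait $y_i$. Their law is $P_\beta$, with density $L_\beta$ with respect to a known null law $P_0$. The trait is standardized and the genotypes are whitened under $P_0$. The score of an individual is $V=yG$.

Limits are taken as $N\to\infty$. The model, $J$, $\beta$, $\alpha$ and $m$ may all depend on $N$. We write $\ell=\log(1/\alpha)$ and ignore the rounding of sample sizes to integers.

**Assumption 1.** $E_0V=0$ and $E_0VV^T=I_J$. There is a constant $C_0$, free of $N$ and $J$, such that for all $|v|\le1/C_0$,
$$E_0e^{v^TV}\le C_0,\qquad \{E_0(L_v-1-v^TV)^4\}^{1/4}\le C_0|v|^2 .$$

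**Assumption 2.** $\ell\to\infty$, $\ell=o(N)$, and $(\log m)/\ell\to\theta\in(0,\infty)$.

By Taylor's theorem and Hölder's inequality, Assumption 1 holds in Gaussian linear regression and in logistic regression when the whitened genotype vector is uniformly sub-Gaussian. It also holds in the case–control model where $y=\pm1$ with equal probability and $G\mid y\sim N(y\beta,I_J)$. We call this the *Gaussian model*; in it $V\sim N(\beta,I_J)$.

There is no restriction on $J$. We call $\beta$ *weak* if $N|\beta|^4=o(\ell)$. This includes all signals with $|\beta|^2=O(\ell/N)$.

### 2.2 Tests based on repeated sample splitting

Fix $t\in(0,1)$. A split assigns $tN$ randomly chosen individuals to training and $N_2=(1-t)N$ to testing. Let $Z=N_2^{-1/2}\sum V_i$, summed over the testing sample.

A *learner of degree $d$* uses the training sample, and possibly independent randomness, to choose a nonconstant polynomial $f$ of degree at most $d$. Its p-value is the null upper tail probability of $f(Z)$ given $f$. A *risk score* has $f(z)=(w^Tz)^2$ for a unit vector $w$. The two-sided test based on $T_1$ in Zhao and Sun (2020) has this form, and their weighted statistics $T_\gamma$ also have degree two.

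Given p-values $p_1,\dots,p_m$ from $m$ independent splits, define
$$H_r=\Big(m^{-1}\sum_{s=1}^m p_s^{-r}\Big)^{1/r},\qquad 0<r\le1 .$$
We reject when $H_r$ exceeds a critical value of the form $\alpha^{-1+o(1)}$. One such value is $2\{1+\log(2m/\alpha)\}/\alpha$, which gives level $\alpha$ in every sample size (Section S1).

The case $r=1$ is the harmonic mean rule (Wilson, 2019). The Cauchy statistic $m^{-1}\sum_s\cot(\pi p_s)$ is at most $H_1/\pi$. It is within a constant of $H_1/\pi$ if the p-values are capped at a fixed number below one. Our results for $H_1$ therefore hold for the capped Cauchy rule. In the Gaussian model no cap is needed (Section S1).

Call $x$ *attainable* if, in every model satisfying Assumption 1 and for every level-$\alpha$ test $\varphi$ on $xN$ individuals, some learner gives the split test on $N$ individuals power at least $E_\beta\varphi-o(1)$ for all weak $\beta$. The *worst-case efficiency* is the supremum of the attainable $x$.

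### 2.3 A risk score designed for repeated splitting

We first extract predictive directions from the competing test $\varphi$.

**Lemma 1.** *Suppose Assumption 1 holds. Let $\varphi$ be a level-$\alpha$ test on $n$ individuals, divided into $K$ equal groups, and let $0<\epsilon<1/2$. There are unit vectors $w_1,\dots,w_K$, with $w_k$ a function of the first $k$ groups, such that for all $|\beta|\le1/C_0$,*
$$P_\beta\Big\{\sum_{k=1}^K(\beta^Tw_k)_+^2\ge(1-\epsilon)^2\frac{2K\ell}{n}\Big\}\ge E_\beta\varphi-\exp(Cn|\beta|^4-\epsilon^2\ell/2),$$
*where $C$ depends only on $\epsilon$ and $C_0$.*

This tool combines familiar ideas: the Doob martingale of a test (Koning and van Meer, 2025), the passage from a distinguisher to a predictor (Yao, 1982), and online-to-batch averaging (Cesa-Bianchi et al., 2004). It is a frequentist relative of the identity of Duncan (1970).

Let $n=xN$. Our learner has constants $K,\epsilon,\kappa,\rho$, chosen in Section S4. Let $\mathcal C$ be the set of $c\in\mathbb R^K$ whose entries are nonnegative integer multiples of $\epsilon(2\ell/n)^{1/2}$ and which satisfy $|c|^2\le2K\ell/n$. Its cardinality depends only on $K$ and $\epsilon$.

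1. Order the training sample at random and cut it into blocks $0,\dots,K$ of size $b=tN/(K+1)$. Draw $c$ uniformly from $\mathcal C$, and set $h_0=0$.
2. For $k=1,\dots,K$, retain each individual $X$ of block $k-1$ independently with probability $\exp\{-\kappa-h_{k-1}(X)\}$. The first $n/K$ retained individuals form group $k$, padded with a fixed value if there are too few. Compute $w_k$ from Lemma 1. Let $h_k(X)$ be $-\rho c_kw_k^TV$, clipped to $[-\kappa,\kappa]$.
3. Put $U=b\sum_kc_kw_k$ and return $w=U/|U|$, or a fixed unit vector if $U=0$.

The learner acts as though block $k$ had been sampled with the bias $e^{h_k}$ against the direction $w_k$. Step 2 removes that bias by rejection sampling. The supposition is false for almost every split, but the few splits for which it holds are enough to make $H_r$ large.

### 2.4 Asymptotic efficiency

Define
$$\mathcal E_r(t,\theta)=\min\Big\{t,\ \max_{0\le\vartheta\le\theta}\frac{1-t}{\big(\sqrt{1+\vartheta/r}-\sqrt{t\vartheta}\big)^2}\Big\}.\tag{1}$$

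**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $0<x<\mathcal E_r(t,\theta)$. There are constants $K,\epsilon,\kappa,\rho$ and $\eta>0$ such that, for any level-$\alpha$ tests $\varphi$ on $xN$ individuals, the risk score of Section 2.3 satisfies*
$$P_\beta(H_r\ge\alpha^{-1-\eta})\ge E_\beta\varphi-o(1)$$
*for every weak $\beta$. In the Gaussian model, a randomized choice of the $w_k$ gives this for every sequence $\beta$.*

The learner does not depend on $\beta$, so it matches the power function of $\varphi$ over all these alternatives at once. The required exponent $\theta$ does not depend on $N$ or $J$.

In the converse, $p_s$ may be any number not smaller than the least of $q$ p-values of degree $d$ from split $s$. This covers the inner Cauchy combination of Zhao and Sun (2020).

**Theorem 2.** *Consider the Gaussian model under Assumption 2. Fix $d$, $q$ and $x>\mathcal E_r(t,\theta)$. There are $\eta>0$, dimensions $J$, and effects $\beta_0\asymp(\ell/N)^{1/2}$ with the following properties for the alternatives $\beta=\beta_0e_j$, where $e_1,\dots,e_J$ are the coordinate vectors.*

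*(i) The level-$\alpha$ Bonferroni single-variant test on $xN$ individuals has power tending to one.*

*(ii) For all learners of degree $d$, $\ J^{-1}\sum_jP_{\beta_0e_j}(H_r\ge\alpha^{-1+\eta})\to0$.*

Thus the worst-case efficiency is exactly (1), for every fixed degree $d\ge2$.

The two terms in (1) correspond to two obstacles. When $J$ is large, a variant that $tN$ individuals cannot locate stays hidden in all $m$ splits. When $J=1$ there is nothing to learn, and the limit is how much signal the luckiest splits can move into the testing sample. Theorem 1 shows that no combination of learning and testing difficulties is worse than these extremes.

**Corollary 1.** *For $r=1$, the efficiency has a unique maximizer in $t$, and both the maximizer and the maximum equal*
$$t^*(\theta)=\frac12+\Big\{\frac14-\frac1{(1+\sqrt{1+\theta})^2}\Big\}^{1/2}.$$
*Equivalently, some $t$ has efficiency at least $x\in(1/2,1)$ if and only if*
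$$\theta\ge\Big(\frac1{\sqrt{1-x}}-\frac1{\sqrt x}\Big)^2 .$$
*For $r<1$, the maximum over both $t$ and $\theta$ is $1/(1+\sqrt{1-r})$. For $t\le1/2$, the efficiency is $t$ for all $r$ and $\theta$.*

In particular, $t^*-1/2\sim(\theta/8)^{1/2}$ as $\theta\to0$, and $1-t^*\sim1/\theta$ as $\theta\to\infty$. Among the rules $H_r$ with $0<r\le1$, only the one with Cauchy tails approaches full efficiency. It is also optimal in a much larger class.

**Theorem 3.** *In the setting of Theorem 2, suppose that every split is analysed in the same way.*

*(i) If $x>\mathcal E_1(t,\theta)$, there are alternatives satisfying Theorem 2(i) against which every merging rule that has level $\alpha$ for all exchangeable valid p-values has average power tending to zero. The rule may be randomized or asymmetric.*

*(ii) For rules that reject only when the median, arithmetic mean or geometric mean of the p-values is at most $\alpha^{1-o(1)}$, the same holds whenever $x>\min(t,1-t)$.*

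## 3 Numerical illustration

Table 1 evaluates (1) for $r=1$. At $\alpha=10^{-4}$, the values $\theta=0.25$, $0.5$ and $1$ correspond to $m=10$, $100$ and $10^4$. The entries are limits as $\alpha\to0$, not finite-sample efficiencies.

**Table 1.** Worst-case efficiency by training proportion.

| $\theta$ | $t=1/3$ | $t=1/2$ | $t=2/3$ | $t=0.8$ | $t=t^*(\theta)$ |
|---|---|---|---|---|---|
| 0.1 | 0.333 | 0.500 | 0.533 | 0.341 | 0.608 |
| 0.25 | 0.333 | 0.500 | 0.662 | 0.444 | 0.665 |
| 0.5 | 0.333 | 0.500 | 0.667 | 0.570 | 0.719 |
| 1 | 0.333 | 0.500 | 0.667 | 0.740 | 0.780 |
| 2 | 0.333 | 0.500 | 0.667 | 0.800 | 0.841 |

The first three proportions are those of Zhao and Sun (2020), whose simulations slightly favoured $t=1/3$. The worst case ranks them in the opposite way. Repetition can make up for a small testing sample, but in the worst case it cannot make up for a small training sample.

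## 4 Discussion

Repeated splitting with a heavy-tailed merging rule can recover nearly all the efficiency lost by splitting, provided that the training proportion rises with the number of splits.

The results are first order in $\log(1/\alpha)$, and the neglected factors may matter at conventional levels. The null law is known and there are no covariates. Outside the Gaussian model, Theorem 1 covers only weak signals. Our learner needs conditional rejection probabilities of $\varphi$, which may be hard to compute. We do not claim that marginal regression weights attain (1), although Theorem 2 applies to them.

The converse does not cover statistics of unbounded degree, designs that mix training proportions, or rules calibrated to the actual joint law of the p-values, such as that of Guo and Shah (2025). We leave the exact trade-off for mixed proportions open.

## Supplementary Material

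### S1 Preliminary bounds

Assumption 1 bounds each null moment of $w^TV$ uniformly over unit vectors $w$, and gives $E_0(L_\beta-1)^4=O(|\beta|^4)$. By Hölder's inequality, uniformly over unit $w,w'$ and $|\beta|\le1/C_0$,
$$E_\beta w^TV=w^T\beta+O(|\beta|^2),\quad E_\beta(w^TV)(w'^TV)=w^Tw'+O(|\beta|),\quad E_\beta(w^TV)^4=O(1).\tag{2}$$
Also $\log E_0e^{sw^TV}\le s^2/2+O(|s|^3)$ for small $s$. Since $\ell=o(N)$, Chernoff's bound gives, for each fixed $B$,
$$P_0(|w^TZ|\ge z)\le\exp\{-z^2/2+o(\ell)\}\quad\text{uniformly for }0\le z\le B\sqrt\ell.\tag{3}$$

If $P(p\le u)\le u$ for all $u$, then $E\min(1/p,B)\le1+\log B$ for $B\ge1$. Truncating at $B=2m/\alpha$ gives
$$P_0(H_1\ge y)\le\alpha/2+\{1+\log(2m/\alpha)\}/y.\tag{4}$$
Since $H_r\le H_1$, this justifies the critical value in Section 2.2.

The partial fraction expansion of the cotangent gives $\pi\cot(\pi p)\ge1/p-1/(1-p)-1$. For a risk score in the Gaussian model, $P_\beta(1-p\le u)\le u$, because a centred interval has the largest normal probability when the mean is zero. The argument for (4) then gives $m^{-1}\sum_s(1-p_s)^{-1}=O_p(\ell)$. Theorem 1 therefore applies to the uncapped Cauchy statistic in that model.

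### S2 Proof of Lemma 1

Put $\tau=\epsilon/2$ and choose $\delta\in(0,1)$ with $(1-\tau)(1-\delta)(1+\delta)^{-2}\ge1-3\epsilon/4$. For a function $g(X)\ge-1$ with $E_0g=0$, write $\tilde g=g1\{|g|\le\delta\}$ and $u=E_0(V\tilde g)$. We claim that
$$E_\beta(1+g)^\tau\le\exp\big[\tau\{\beta^Tu-(1-\epsilon)|u|^2/2\}+C|\beta|^4\big].\tag{5}$$

With $D=L_\beta-1$, the left side equals $1+E_0F(D,g)$, where
$$F(D,g)=(1+D)\{(1+g)^\tau-1\}-\tau g .$$
This function is concave in $g$, with value $0$ and derivative $\tau D$ at $g=0$. If $|D|\le\delta/4$ and $|g|\le\delta$, Taylor's theorem gives $F\le\tau\{Dg-(1-3\epsilon/4)g^2/2\}$. This bound is negative at $g=\pm\delta$. By concavity, $F\le0$ when $|D|\le\delta/4$ and $|g|>\delta$.

If $|D|>\delta/4$, Young's inequality gives $F\le\tau+(1-\tau)(1+D)^{1/(1-\tau)}\le CD^4$, and also $|D\tilde g|+\tilde g^2\le CD^4$. In every case,
$$F\le\tau\{D\tilde g-(1-3\epsilon/4)\tilde g^2/2\}+CD^4 .$$
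Assumption 1 gives $E_0D\tilde g\le\beta^Tu+\epsilon E_0\tilde g^2/8+C|\beta|^4$, and Bessel's inequality gives $|u|^2\le E_0\tilde g^2$. Taking expectations proves (5).

Let $M_i=E_0(\varphi\mid X_1,\dots,X_i)$ and write $M_i=M_{i-1}(1+g_i)$, with $g_i=0$ if $M_{i-1}=0$. Given the past, regard $g_i$ as a function of $X_i$ and define $u_i$ as above. Iterating (5),
$$W=\prod_{i=1}^n(1+g_i)^\tau\exp\big[-\tau\{\beta^Tu_i-(1-\epsilon)|u_i|^2/2\}\big]$$
satisfies $E_\beta W\le\exp(Cn|\beta|^4)$.

Let $v_k$ be the sum of the $u_i$ over group $k$. Put $w_k=v_k/|v_k|$, or a fixed unit vector if $v_k=0$. By the Cauchy–Schwarz inequality, the sum of $\beta^Tu_i-(1-\epsilon)|u_i|^2/2$ over group $k$ is at most
$$|v_k|\beta^Tw_k-\frac{(1-\epsilon)K|v_k|^2}{2n}\le\frac{n(\beta^Tw_k)_+^2}{2(1-\epsilon)K}.$$
When the event in the lemma fails, these bounds sum to less than $(1-\epsilon)\ell$, and so
$$\varphi\le\varphi^\tau\le\alpha^\tau We^{\tau(1-\epsilon)\ell}=We^{-\epsilon^2\ell/2}.$$
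Taking expectations proves the lemma. ∎

### S3 Opposite biases are invisible in the pooled sample

The next lemma is a two-component bound of the kind developed by Han and Niles-Weed (2024). We include a short proof.

**Lemma 2.** *Let $R_1,R_2$ be probability measures and $1\le b<n$. Put $R=\{bR_1+(n-b)R_2\}/n$ and $\Delta=d(R_1-R_2)/dR$. Draw $b$ observations from $R_1$ and $n-b$ from $R_2$, independently, and permute them at random. The resulting law is within total variation distance $E_R\Delta^2$ of $R^n$.*

*Proof.* We may assume $v=E_R\Delta^2\le1$. Let $\sigma\in\mathbb R^n$ have $b$ entries equal to $1-b/n$ and the rest equal to $-b/n$. Let $s_j$ be its $j$th elementary symmetric polynomial.

The density with respect to $R^n$ is the average of $\prod_i\{1+\sigma_i\Delta(x_i)\}$ over permutations of $\sigma$. Since $s_1=0$ and $E_R\Delta=0$, expanding the product shows that the chi-square divergence is
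$$\sum_{j\ge2}s_j^2\binom nj^{-1}v^j .$$
We have $\sum\sigma_i=0$ and $\sum\sigma_i^2\le n/4$, so $|\prod_i(1+z\sigma_i)|\le e^{n|z|^2/8}$ for complex $z$. Cauchy's estimate on $|z|^2=4j/n$ gives $s_j^2\le\{en/(4j)\}^j\le(e/4)^j\binom nj$. The divergence is therefore at most $2v^2$, and the total variation distance is at most $v$. ∎

### S4 Proof of Theorem 1 for weak signals

**Step 1: constants.** Since $x<\mathcal E_r(t,\theta)$, we have $x<t$, and some $\vartheta\in(0,\theta)$ satisfies
$$\sqrt{(1-t)/x}+\sqrt{t\vartheta}>\sqrt{1+\vartheta/r}.$$
Put $\rho=\{\vartheta x(1-t)/t\}^{1/2}$. Then
$$\Gamma:=\frac tx\Big(\frac{1-t}t+2\rho-\rho^2\Big)=\Big(\sqrt{\frac{1-t}x}+\sqrt{t\vartheta}\Big)^2-\vartheta>1+\Big(\frac1r-1\Big)\vartheta .$$
Choose $K$ large and $\epsilon,\kappa,\eta$ small so that
$$(1-2\epsilon)^2\frac{K\Gamma}{K+1}\ge1+\Big(\frac1r-1\Big)\vartheta+3\eta,\qquad \frac{e^{-2\kappa}t}{K+1}>\frac xK,\qquad \kappa\le\frac{1-t}6.\tag{6}$$

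Fix $\beta$. The *ideal run* is the recursion of Section 2.3 with $c_k$ chosen, once $w_k$ is known, as the largest grid value satisfying
$$c_k\le(\beta^Tw_k)_+,\qquad \sum_{j\le k}c_j^2\le2K\ell/n .$$
Condition on the ordered sample and the learner's other random variables. The uniform draw from $\mathcal C$ equals the ideal vector with probability $1/|\mathcal C|$, and the two runs then coincide. In Steps 2 and 3 all quantities refer to the ideal run.

**Step 2: a law for lucky splits.** For $k=0,\dots,K$, define functions of one individual by
$$\lambda_k=\frac{e^{h_k}}{E_\beta e^{h_k}}-1,\qquad \bar\lambda_k=-\frac{b\sum_{j\le k}\lambda_j}{N-(k+1)b}.$$
Here the expectation is over a new individual, with $h_k$ held fixed. Both functions are determined by blocks $0,\dots,k-1$ and their auxiliary variables. They have $P_\beta$-mean zero, and by (6) they are bounded in absolute value by $1/2$.

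Since $c_k=O(\sqrt{\ell/N})$, (2) shows that their $L^4(P_\beta)$ norms are $O(\sqrt{\ell/N})$. Clipping changes a number $y$ by at most $y^2/\kappa$, and $|\beta|\to0$. Hence, up to errors of $L^2(P_\beta)$ norm $o(\sqrt{\ell/N})$,
$$\lambda_k\approx-\rho c_kw_k^TV,\qquad \bar\lambda_K\approx\rho\,U^TV/N_2.\tag{7}$$

Define a law $Q_k$ for the ordered sample and the auxiliary variables as follows. The auxiliary variables keep their law. Successively for $j\le k$, block $j$ is an independent sample from $(1+\lambda_j)P_\beta$. All remaining individuals are an independent sample from $(1+\bar\lambda_k)P_\beta$. Thus $Q_0$ is the true law. Put $Q=Q_K$ and $\Lambda=dQ/dQ_0$.

Under $Q_{k-1}$ and $Q_k$, the auxiliary variables and blocks $0,\dots,k-1$ have the same law. Moreover,
$$b\lambda_k+\{N-(k+1)b\}\bar\lambda_k=(N-kb)\bar\lambda_{k-1}.$$
We may therefore apply Lemma 2 conditionally to the remaining individuals, with $E_R\Delta^2=O(\ell/N)$. Summing over $k$, the laws of the *unordered* sample under $Q$ and $Q_0$ differ by $O(\ell/N)$ in total variation. If $\bar\Lambda$ is the conditional $Q_0$-expectation of $\Lambda$ given the unordered sample, this says that
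$$E_\beta|\bar\Lambda-1|\to0.\tag{8}$$

**Step 3: a lucky split is significant enough to pay for its rarity.** Under $Q$, the retention probability cancels the factor $e^{h_k}$. Given the earlier blocks, the retained individuals are thus independent draws from $P_\beta$. By (6) and the law of large numbers, padding occurs with probability $o(1)$. The $K$ groups are therefore within total variation $o(1)$ of an independent sample from $P_\beta$. As $\beta$ is weak, the event $\mathcal G$ of Lemma 1 has $Q(\mathcal G)\ge E_\beta\varphi-o(1)$.

On $\mathcal G$ we have $|c|\ge(1-2\epsilon)(2K\ell/n)^{1/2}$. Indeed, either the budget constraint binds at some step, and $|c|$ is within one grid step of $(2K\ell/n)^{1/2}$, or every $c_k$ is within one grid step of $(\beta^Tw_k)_+$. Put $I=b|c|^2/2$. We always have
$$I\le t\ell/x,\qquad \beta^TU\ge2I,\qquad |U|^2\le\Big(b\sum_kc_k\Big)^2\le2ItN,\tag{9}$$
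and on $\mathcal G$ we have $I\ge(1-2\epsilon)^2Kt\ell/\{(K+1)x\}$.

The quantity $\log\Lambda$ is a sum of $N$ terms of the form $\log\{1+\lambda(X_i)\}$. Under $Q$, each has conditional mean $\frac12E_\beta\lambda^2+O(E_\beta|\lambda|^3)$ and conditional variance $O(\ell/N)$. By (2), (7) and (9),
$$\log\Lambda=A+o_p(\ell),\qquad A:=\rho^2I+\frac{\rho^2|U|^2}{2N_2}\le\frac{\rho^2I}{1-t}\le\vartheta\ell.\tag{10}$$

Under $Q$, the testing individuals are conditionally independent with law $(1+\bar\lambda_K)P_\beta$. The conditional variance of $w^TZ$ is $O(1)$, and $\sqrt N|\beta|^2=o(\sqrt\ell)$. By (2), (7) and (9), on $\mathcal G$,
$$w^TZ\ge\zeta-o_p(\sqrt\ell),\qquad \zeta:=\frac{2I\sqrt{N_2}}{|U|}+\frac{\rho|U|}{\sqrt{N_2}}.$$
The terms proportional to $|U|^2$ cancel in $\zeta^2/2-A$, leaving
$$\frac{\zeta^2}2-A=\frac{2I^2N_2}{|U|^2}+(2\rho-\rho^2)I\ge I\Big(\frac{1-t}t+2\rho-\rho^2\Big)=\frac{Ix\Gamma}t .$$
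With (6) and $A\le\vartheta\ell$, this gives $\zeta^2/2\ge A/r+(1+3\eta)\ell$ on $\mathcal G$.

Fix $\theta'\in(\vartheta,\theta)$, and let $p$ be the p-value of the ideal run. By (3) and (10), the event
$$\mathcal A=\big\{\Lambda\le e^{\theta'\ell},\ \ p^{-r}\ge\Lambda e^{r(1+2\eta)\ell}\big\}$$
satisfies $Q(\mathcal A)\ge E_\beta\varphi-o(1)$.

**Step 4: the random splits include enough lucky ones.** This is an importance sampling argument in the spirit of Chatterjee and Diaconis (2018). Return to the true law. Let $Y_s$ be $\Lambda1_{\mathcal A}$ evaluated at split $s$ if that split draws the ideal vector $c$, and zero otherwise. Then
$$H_r^r\ge e^{r(1+2\eta)\ell}\,m^{-1}\sum_sY_s .$$

Given the data, the $Y_s$ are independent and identically distributed in $[0,e^{\theta'\ell}]$. Their mean is $\Psi/|\mathcal C|$, where $0\le\Psi\le\bar\Lambda$ and $E_\beta\Psi=Q(\mathcal A)$. By (8),
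$$P_\beta(\Psi>1/\ell)\ge Q(\mathcal A)-1/\ell-E_\beta|\bar\Lambda-1|\ge E_\beta\varphi-o(1).$$
On $\{\Psi>1/\ell\}$, Chebyshev's inequality gives $m^{-1}\sum_sY_s\ge1/(2|\mathcal C|\ell)$, except with conditional probability at most $4|\mathcal C|\ell e^{\theta'\ell}/m\to0$. In that case $H_r\ge e^{(1+\eta)\ell}$ for large $N$. ∎

### S5 Proof of Theorem 1 for all signals in the Gaussian model

We first extend Lemma 1. The $y_i$ are ancillary and independent of the $V_i$, so we may average $\varphi$ over them. Use independent Brownian bridges to interpolate the partial sums of the $V_i$ to a Brownian motion $(S_s)_{s\le n}$ with drift $\beta$. The bridges join the learner's auxiliary variables.

Let $M_s$ be the null conditional expectation of $\varphi+\alpha$ given the path up to time $s$. Then $M_s\ge\alpha$ and $M_0\le2\alpha$. Martingale representation gives $dM_s=M_su_s^TdS_s$. By Itô's formula,
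$$(M_n/M_0)^\tau\exp\Big[-\tau\int_0^n\{\beta^Tu_s-(1-\tau)|u_s|^2/2\}\,ds\Big]$$
is a stochastic exponential under $P_\beta$, so its mean is at most one. The last paragraph of Section S2, with integrals in place of sums, now proves Lemma 1 for every $\beta$, with error term $2e^{-\epsilon^2\ell/2}$.

Next, $h_k$ is a bounded, $\rho c_k$-Lipschitz function of a normal variable of variance one. For every $\beta$, therefore, $\lambda_k$ has $L^4$ norm $O(\sqrt{\ell/N})$ and $L^2$ norm at most $\rho c_k+O(\ell/N)$. This preserves (8). With (9) and the triangle inequality for $\bar\lambda_K$, it also gives $\log\Lambda\le\vartheta\ell+o_p(\ell)$ under $Q$.

On the event that $\rho c_k\beta^Tw_k\le\kappa/2$ for all $k$, clipping acts only when $\rho c_k|w_k^T(V-\beta)|>\kappa/2$. Then (7) holds with $V-\beta$ in place of $V$. Step 3 applies, using the exact normal moments instead of (2).

On the complementary event, $\beta^TU\ge b\kappa/(2\rho)$ while $|U|=O(\sqrt{N\ell})$. Hence $\sqrt{N_2}\,\beta^Tw$ is at least a constant multiple of $N/\sqrt\ell$, which is of larger order than $\sqrt\ell$. The factor $1+\bar\lambda_K$ moves the mean of $w^TZ$ by only $O(\sqrt\ell)$ and keeps its variance bounded. So $\mathcal A$ holds on this event, apart from a set of $Q$-probability $o(1)$. Step 4 is unchanged. ∎

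### S6 Proof of Theorem 2

The $(-r)$th power of a minimum of $q$ numbers is at most the sum of their $(-r)$th powers. It therefore suffices to take $q=1$. Since $x>\mathcal E_r(t,\theta)$, at least one of the following cases holds.

**Case 1: $x>t$.** Fix $x'\in(t,x)$, and put $\omega=1-t/x'$ and $\nu=\omega^2/16$. Take $J=\lceil e^{B\ell}\rceil$ and $\beta_0^2=2\log J/(x'N)$, with $B$ a large constant.

The Bonferroni threshold is at most $\{2(\log J+\ell)\}^{1/2}$, and the causal score has mean $\{2(x/x')\log J\}^{1/2}$. Part (i) holds once $(x/x'-1)B>1$.

Let $\bar P$ denote probability when the causal index $j$ is uniform. We show that, for large $N$, every learner and all $u\in(0,1)$,
$$\bar P(p\le u)\le u+J^{-\nu/(5d)}.\tag{11}$$

Write $\|\cdot\|$ for the standard Gaussian $L^2$ norm, and scale $f$ to have null variance one. Its Hermite expansion gives $\sum_i\|\partial_if\|^2\le d$. The set $\mathcal S=\{i:\|\partial_if\|^2>J^{-\nu}\}$ therefore has at most $dJ^\nu$ elements.

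The training likelihood ratio for $\beta_0e_j$ is $\exp(aY_j-a^2/2)$, where $Y_j$ is the standardized training score and $a^2=2(1-\omega)\log J$. Under this alternative, $Y_j\le a+(2\nu\log J)^{1/2}$ except with probability at most $J^{-\nu}$. On that event the ratio is at most $J^{1-\omega+2\sqrt\nu}=J^{1-\omega/2}$. Changing measure to the null,
$$\bar P(j\in\mathcal S)\le J^{-\nu}+J^{-1}J^{1-\omega/2}\,dJ^\nu\le(1+d)J^{-\nu}.$$

Now condition on $f$ and on $j\notin\mathcal S$. We have $Z=\xi+\mu e_j$, with $\xi$ standard normal and $\mu=O(\sqrt{\log J})$. Taylor's formula and the Hermite bound $\|\partial_j^kf\|\le d^{(k-1)/2}\|\partial_jf\|$ give
$$\|f(\cdot+\mu e_j)-f\|\le C(\log J)^{d/2}J^{-\nu/2}.$$

We use the inequality of Carbery and Wright (2001): for a nonzero polynomial $g$ of degree at most $d$ and any $\delta>0$,
$$P\{|g(\xi)|\le\delta\|g\|\}\le Cd\,\delta^{1/d},$$
with $C$ absolute. Since $\|f-y\|\ge1$ for every real $y$, this and Chebyshev's inequality give
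$$P\{f(Z)\ge y\}\le P\{f(\xi)\ge y\}+CdJ^{-\nu/(4d)}+C(\log J)^dJ^{-\nu/2}.$$
Taking $y$ to be the upper $u$-quantile of $f(\xi)$ proves (11).

Choose $B$ so large that eventually $J^{-\nu/(5d)}\le\alpha/m$. Then $\bar P(\min_sp_s\le\alpha/m)\le2\alpha$, and the mean of $\min(1/p,m/\alpha)$ is at most $1+2\log(m/\alpha)$. Hence $H_r\le H_1=O_p(\ell)$ under $\bar P$, which proves (ii).

**Case 2: $x$ exceeds the maximum in (1).** Fix $x'$ strictly between that maximum and $x$. Take $J=1$ and $\beta_0^2=2\ell/(x'N)$, so that (i) holds. The testing score has mean $\mu=\{2\ell(1-t)/x'\}^{1/2}$. By the choice of $x'$, there is $\eta>0$ such that
$$\frac{(\mu+\sqrt t\,v)^2}2-\frac{v^2}{2r}\le(1-3\eta)\ell\quad\text{for all }|v|\le\sqrt{2\theta\ell}.\tag{12}$$

For one split, let $\xi_1$ and $\xi_2$ be the centred standardized training and testing scores. Put
$$\xi=\sqrt t\,\xi_1+\sqrt{1-t}\,\xi_2,\qquad W=\sqrt t\,\xi_2-\sqrt{1-t}\,\xi_1 .$$
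Both are standard normal, and $\xi$ is the same for all splits.

Fix a small $\epsilon>0$. Let $v$ range over a grid of $O(1/\epsilon)$ points in $[-\sqrt{2\theta\ell},\sqrt{2\theta\ell}]$, with spacing at most $\epsilon\sqrt\ell$ and including the endpoints. Define
$$\mathcal D_v=\{|\xi|\le\epsilon\sqrt\ell,\ \ |W-v|\le\epsilon\sqrt\ell,\ \ p\ge e^{-B\ell}\}.$$
The Cauchy–Schwarz inequality gives $P_\beta(p\le u)\le(ue^{\mu^2})^{1/2}$. For a large constant $B$, a union bound therefore shows that, with probability tending to one, each of the $m$ splits falls in some $\mathcal D_v$.

On $\mathcal D_v$ we have $\xi_1=-\sqrt{1-t}\,v+O(\epsilon\sqrt\ell)$ and $\xi_2=\sqrt t\,v+O(\epsilon\sqrt\ell)$. The first condition concerns only the training sample and has probability at most $\exp\{-(1-t)v^2/2+O(\epsilon\ell)\}$. The second bounds the testing likelihood ratio by $\exp\{\mu^2/2+\mu\sqrt t\,v+O(\epsilon\ell)\}$.

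When the testing sample follows the null, $p$ is conditionally uniform, so $p^{-1}1\{p\ge e^{-B\ell}\}$ has conditional mean $B\ell$. Multiplying the three bounds,
$$E_\beta(p^{-1};\mathcal D_v)\le\exp\{(\mu+\sqrt t\,v)^2/2-v^2/2+O(\epsilon\ell)\}.$$
Also $P_\beta(\mathcal D_v)\le\exp\{-v^2/2+O(\epsilon\ell)\}$. By Hölder's inequality and (12), for $\epsilon$ small enough,
$$E_\beta(p^{-r};\mathcal D_v)\le\exp\{r(\mu+\sqrt t\,v)^2/2-v^2/2+O(\epsilon\ell)\}\le e^{r(1-2\eta)\ell}.$$
Sum over the grid, average over the splits, and apply Markov's inequality. This gives $P_\beta(H_r\ge e^{(1-\eta)\ell})\to0$. ∎

### S7 Proofs of Corollary 1 and Theorem 3

*Corollary 1.* The function $\sqrt{1+\vartheta/r}-\sqrt{t\vartheta}$ decreases until $\vartheta=r^2t/(1-rt)$, where it takes its minimum $\sqrt{1-rt}$. Hence
$$\max_\theta\mathcal E_r(t,\theta)=\min\{t,(1-t)/(1-rt)\}.\tag{13}$$
For $r<1$ the second term decreases in $t$, and the two terms meet at $t=1/(1+\sqrt{1-r})$. For $t\le1/2$, taking $\vartheta=0$ in (1) gives $\mathcal E_r=t$.

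For $r=1$, the maximum in (1) equals one when $t\le\theta/(1+\theta)$. For larger $t$ it equals $(1-t)/(\sqrt{1+\theta}-\sqrt{t\theta})^2$, which decreases strictly to zero. The best $t$ is thus the unique fixed point of this expression.

Let $t>1/2$ solve $\sqrt\theta=(1-t)^{-1/2}-t^{-1/2}$. Then $\theta\le t/(1-t)$ and $\sqrt{1+\theta}=\{t(1-t)\}^{-1/2}-1$. It follows that $\sqrt{1+\theta}-\sqrt{t\theta}=\{(1-t)/t\}^{1/2}$, so this $t$ is the fixed point. Solving for it gives $t^*(\theta)$, which increases with $\theta$. ∎

*Theorem 3.* For (i), we adapt the argument by which Vovk et al. (2022) compare symmetric merging rules with the Simes rule. Let $\psi$ be the rejection probability of the rule, and $\bar\psi$ its average over permutations of the arguments.

Fix $p\in(0,1]^m$. Consider the random vector that is a uniform permutation of $p$ with probability $1/H_1(p)$, and is $(1,\dots,1)$ otherwise. It is exchangeable. Its entries are valid p-values, because $m^{-1}\#\{s:p_s\le u\}\le uH_1(p)$. Validity of the rule therefore forces $\bar\psi(p)\le\alpha H_1(p)$.

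The split p-values are exchangeable under every alternative, so the power is $E\bar\psi\le E\min(1,\alpha H_1)$. Its average tends to zero by Theorem 2.

For (ii), rejection implies $H_r\ge2^{-1/r}\alpha^{-1+o(1)}$ for every fixed $r\in(0,1]$. By (13) we can choose $r$ so small that $\mathcal E_r(t,\theta)<x$. Theorem 2 then applies. ∎

## References

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory* 50.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

Dudbridge, F. (2013). Power and predictive accuracy of polygenic risk scores. *PLoS Genet.* 9.

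Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19.

Dunn, R., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2023). Gaussian universal likelihood ratio testing. *Biometrika* 110.

Gasparin, M., Wang, R. and Ramdas, A. (2025). Combining exchangeable p-values. *Proc. Natl. Acad. Sci.* 122.

Gui, Y., Engelman, M., Herd, P., Sicinski, K., Small, D. S. and Ren, Z. (2026). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *J. R. Stat. Soc. B* 87.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.

Kim, I., Ramdas, A., Singh, A. and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. *Ann. Statist.* 49.

Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

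Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. *J. Amer. Statist. Assoc.* 115.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). P-values for high-dimensional regression. *J. Amer. Statist. Assoc.* 104.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Vovk, V. (2020). A note on data splitting with e-values. Working Paper 7, alrw.net/e.

Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Ann. Statist.* 50.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proc. Natl. Acad. Sci.* 116.

Yao, A. C. (1982). Theory and applications of trapdoor functions. *Proc. 23rd IEEE Symposium on Foundations of Computer Science*.

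Zhao, Y. and Sun, L. (2020). A stable and adaptive polygenic signal detection method based on repeated sample splitting. arXiv:2008.02442.
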